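# OPTIMAL APPROXIMATE SKELETONS FOR DIFFUSIONS WITH NONGRADIENT DRIFT

Claude

*Autonomous unpublished manuscript*

The Exact Algorithm of Beskos and Roberts represents a diffusion path by a finite random skeleton joined by Brownian bridges. It needs a gradient drift. We find how many points such a representation needs for a nongradient drift, when an error $\varepsilon$ in total variation on path space is allowed. Take unit diffusion matrix, a fixed time interval and a $C^2$ drift with bounded first and second derivatives. The least expected number of points is then $(\kappa+o(1))\log^2(1/\varepsilon)/\log\log(1/\varepsilon)$, where $4\pi\kappa$ is the expected time integral, along the path, of the operator norm of the curl of the drift. A rejection sampler attains this asymptotically.

**1. Introduction.** The Exact Algorithm of Beskos and Roberts [3] delivers a whole diffusion path in finite form. It outputs finitely many points, and given these the path consists of independent Brownian bridges ([3], Section 3.3). From then on the drift can be forgotten. The construction needs the drift to be a gradient, which is automatic on the line and exceptional in higher dimensions. This paper asks how large such a representation must be when the drift is not a gradient and a small error is allowed.

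Let $B$ be a Brownian motion in $\mathbf R^d$ and let $\mathbb Q$ be the law of the solution of

$$dX_t=b(X_t)\,dt+dB_t,\qquad 0\le t\le T,\quad X_0=x_0. \tag{1}$$

The following assumption is in force throughout.

CONDITION 1. *The drift $b$ is $C^2$, with bounded first and second derivatives.*

We write $b'$ for the Jacobian matrix, $\Omega=b'-b'^\top$ for the curl and $\|\Omega\|$ for its operator norm. The drift is a gradient exactly when $\Omega\equiv0$.

A *skeleton* is a set $\mathsf s=\{(t_1,y_1),\dots,(t_k,y_k)\}$ with $0=t_0<t_1<\dots<t_k=T$ and $y_i\in\mathbf R^d$. Its size is $|\mathsf s|=k$. Let $\mathbb B_{\mathsf s}$ be the law of the path that starts at $x_0$ and joins these points by independent Brownian bridges. A random skeleton $\mathsf S$ produces the path law $\mathrm E\,\mathbb B_{\mathsf S}$. Put

$$N(\varepsilon)=\inf\{\mathrm E|\mathsf S|:\ \|\mathrm E\,\mathbb B_{\mathsf S}-\mathbb Q\|_{\rm TV}\le\varepsilon\},$$

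where the distance is the largest discrepancy over events. The joint law of the number, times and positions of the points is unrestricted. Our main result, Theorem 2, is that as $\varepsilon\downarrow0$,

$$N(\varepsilon)=(\kappa+o(1))\frac{\log^2(1/\varepsilon)}{\log\log(1/\varepsilon)},\qquad \kappa=\frac1{4\pi}\,\mathrm E\int_0^T\|\Omega(X_t)\|\,dt. \tag{2}$$

The constant $\kappa$ is positive for every nongradient drift.

For comparison, the Euler scheme with Brownian interpolation is a skeleton on a fixed grid. Girsanov's theorem and Pinsker's inequality give $N(\varepsilon)=O(\varepsilon^{-2})$ from it. The obstacle to doing better is the Lévy area, familiar in strong approximation since Clark and Cameron [10].

The successors [1, 2] of the Exact Algorithm relax its boundedness assumptions by using conditioned bridges, but still need a gradient. Blanchet and Zhang [5] sample general multivariate diffusions exactly at prescribed times. Blanchet, Jin and Liu [4] do so at finite expected cost for bounded, smooth, uniformly elliptic coefficients. The gaps in these outputs are diffusion bridges, which still depend on the drift. Closest to our algorithm is the path-space rejection sampler of Chen, Chewi, Rakhlin and Zhang [9], whose cost for underdamped Langevin dynamics is polylogarithmic in $1/\varepsilon$. There the Girsanov integrand is differentiable in time, so no Lévy area has to be estimated. We know of no earlier determination of the order of $N(\varepsilon)$ for a nongradient drift.

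Section 2 sets up the form of rejection sampling that we need. Section 3 constructs the algorithm, and Section 4 bounds its error and the size of its output. Section 5 shows that no random skeleton does better. Examples follow in Section 6 and concluding remarks in Section 7. The longer proofs are collected in the Appendix.

Throughout, $L=\log(1/\varepsilon)$, a number $\eta\in(0,1/10)$ is fixed, and all statements are for sufficiently small $\varepsilon$. Positive constants $C,c$ depend only on $b,d,T,x_0,\eta$. We write $\operatorname{clip}_a(y)$ for the point of $[-a,a]$ nearest to $y$. Gronwall's inequality gives

$$\mathrm P\Big[\sup_{t\le T}|X_t|>L\Big]\le Ce^{-cL^2}, \tag{3}$$

and $|b(x)|\le CL$ when $|x|\le L$.

**2. Rejection sampling with adaptive probes.** Let $\mathbb W$ be the law of a Brownian path $w$ on $[0,h]$ started at $0$. To *read* $w$ at a time is to simulate its value given the values already read.

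A *probe* is a procedure that draws an independent random seed, reads $w$ at a bounded number $\nu$ of times, and returns a number $\xi\in[-1,1]$. Each time, the decision to stop and the number returned are measurable functions of the seed and of the values that the probe has read so far.

Take finitely many probes, with *rates* $\lambda_i\ge0$, and put

$$\lambda=\sum_i\lambda_i,\qquad \widehat\Lambda(w)=\sum_i\lambda_i\,\mathrm E[\xi_i\mid w].$$

REJECTION SAMPLING WITH PROBES

1. START A NEW PATH $w\sim\mathbb W$ AND READ $w_h$.
2. FOR EACH $i$, RUN PROBE $i$ ON $w$ A $\text{Poisson}(2\lambda_i)$ NUMBER OF TIMES.
3. WITH PROBABILITY $\prod(1+\xi)/2$, THE PRODUCT BEING OVER ALL RUNS, OUTPUT THE POINTS READ.
4. OTHERWISE GO TO 1.

PROPOSITION 1. *The output $\mathsf S$, filled in with Brownian bridges, has law proportional to $e^{\widehat\Lambda}\,d\mathbb W$. Moreover,*

$$\mathrm E|\mathsf S|\le1+e^{2\lambda}\sum_i\lambda_i\,\mathrm E[(1+\xi_i)\nu_i],$$

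*where $w\sim\mathbb W$ on the right. The expected number of values read in all trials together is at most $e^{2\lambda}(1+2\sum_i\lambda_i\mathrm E\nu_i)$.*

The proof is in the Appendix. Poisson products of this kind go back to [13] and [1], and the acceptance rule is that of first-order rejection sampling [8]. We shall exploit the fact that a probe may occasionally read many values at almost no expected cost.

**3. The Comb Algorithm.** To accuracy $\varepsilon$, the Lévy area is a sum of areas of triangles over $O(L)$ dyadic time scales. A probe can estimate it by choosing one triangle at random, much as in randomized multilevel estimation [12]. Triangles of $L$ times the usual area cannot be ignored, so this method uses a rate of order $L$ per unit time at each scale, and of order $L^2$ points in all.

Large triangles are rare, however, and each leaves a trace on the increments at all time scales within a factor of about $L$ of its own. A few well-spaced increments can therefore tell a probe when a closer look is needed.

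3.1. *An isoperimetric inequality.* Put

$$\ell=\lceil(\log L)^2\rceil,\qquad n=2^\ell,\qquad \mathcal D=\{1,2,4,\dots,n/2\}.$$

In this subsection $\Omega$ is any fixed antisymmetric matrix, and $[y,z]=\frac12\Omega y\cdot z$. A *polygon* is a map $\beta$ from the cycle $\mathbf Z_n$ to $\mathbf R^d$. Write $\nabla_k\beta_t=\beta_{t+k}-\beta_t$. The energy and area of $\beta$ are

$$\mathcal E(\beta)=\sum_t|\nabla_1\beta_t|^2,\qquad A(\beta)=\sum_t[\beta_t,\beta_{t+1}].$$

The area splits into triangles:

$$A(\beta)=\sum_{k\in\mathcal D}\sum_{t\in\mathbf Z_n}a_{k,t}(\beta),\qquad a_{k,t}(\beta)=\frac1{2k}[\nabla_k\beta_{t-k},\nabla_k\beta_t]. \tag{4}$$

Indeed, if $A_k=k^{-1}\sum_t[\beta_t,\beta_{t+k}]$, then $A_k-A_{2k}=\sum_ta_{k,t}$ and $A_n=0$.

For $1\le k\le n$ let

$$V_k=V_k(\beta)=\{t:|\nabla_k\beta_t|>\ell\sqrt k\}.$$

Call $\beta$ *calm* if all these sets are empty. The *rough area* $A^*(\beta)$ is the sum of those terms of (4) for which $t\in V_k$ or $t-k\in V_k$.

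A *comb* is a set of lags $K\subset\{1,\dots,n\}$. It *fires* at $t$ if $t\in V_K:=\bigcup_{k\in K}V_k$. For $U\sim\text{Unif}(0,1)$ put

$$K_U=\{\lceil L^{2(i+U)}\rceil:i=0,1,\dots\}\cap[1,n].$$

Let $\mu$ be the measure on combs obtained by adding:

- $2/3$ times the law of $K_U$;
- a unit mass at $\{1,k^*\}$, where $k^*=\lceil2n\ell^{10}/L\rceil$;
- a mass $1/\ell$ at $\mathcal D$.

Its total mass $\mu_0$ is at most $2$, and

$$\int|K|\,\mu(dK)\le\frac{\log n}{3\log L}+4. \tag{5}$$

The amount of firing is measured by

$$\tau(\beta)=\int|V_K(\beta)|\,\mu(dK).$$

It controls the rough area, with the constant of the classical isoperimetric inequality.

THEOREM 1. *Let $L$ be large enough in terms of $\eta$, and let $\eta L\le R\le3L$. If $\beta=\beta^0+f$, where $\beta^0$ is calm and $\mathcal E(f)\le R$, then*

$$|A^*(\beta)|\le(1+\eta)\frac{\|\Omega\|R}{4\pi}\,\tau(\beta).$$

The proof is in the Appendix.

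3.2. *Expanding the Girsanov density.* We use time steps of length

$$h=T/\lceil L^2(\log L)^{-3/2}\rceil,$$

so that $hL^2/\ell\to0$. Consider a step started from $x$, and take $\Omega=\Omega(x)$ in Section 3.1. The process $X_t-x-tb(x)$, $0\le t\le h$, has drift

$$u(t,y)=b(x+tb(x)+y)-b(x).$$

By Girsanov's theorem for drifts of linear growth ([11], Section 3.5), its law is $\mathbb Q_x=e^\Lambda\mathbb W$, where

$$\Lambda=\int_0^hu(t,w_t)\cdot dw_t-\frac12\int_0^h|u(t,w_t)|^2\,dt.$$

Let $\delta_j=hn^{-j}$, and let $m$ be the least integer with $\delta_m\le\varepsilon^{2+2\eta}$. Then $m\le CL/\ell$. For $0\le j<m$, *layer* $j$ is the partition $\mathcal I_j$ of $[0,h]$ into *cells* of length $\delta_j$. To a cell $I=[s,s+\delta_j]$ we attach the polygon

$$\beta^I_t=\delta_{j+1}^{-1/2}\Big(y_t-\frac tn\,y_n\Big),\qquad y_t=w_{s+t\delta_{j+1}}-w_s,\quad 0\le t\le n. \tag{6}$$

Apart from the rough areas of these polygons, everything in $\Lambda$ can be probed at a negligible rate.

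PROPOSITION 2. *There are finitely many functionals $F_\alpha$, each determined by $x$ and the values of $w$ at no more than five fixed times, and numbers $c_\alpha>0$ independent of $x$, with $\sum_\alpha c_\alpha\le ChL^2/\ell$, such that for $|x|\le L$:*

(i) $\mathbb W[\,|F_\alpha|>c_\alpha\text{ for some }\alpha\,]\le\varepsilon^2$;

(ii) $\displaystyle\mathrm E_{\mathbb W}\Big|\Lambda-\sum_\alpha F_\alpha-\sum_{j<m}\sum_{I\in\mathcal I_j}\delta_{j+1}A^*(\beta^I)\Big|\le C\varepsilon^{1+\eta}$.

The proof, in the Appendix, lists the functionals explicitly.

3.3. *Constructing the Comb Algorithm.* The *plain probe* has rate $\sum_\alpha c_\alpha$. It chooses $\alpha$ with probability proportional to $c_\alpha$ and returns $\operatorname{clip}_1(F_\alpha/c_\alpha)$.

For each layer $j<m$ put

$$R_j=2\min\{(1+\eta)L,\ (2+3\eta)L-\log(1/\delta_j)\},\qquad \rho_j=(1+\eta)\frac{\|\Omega(x)\|R_j}{4\pi}.$$

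Since $\delta_j>\varepsilon^{2+2\eta}$, we have $\eta L\le R_j\le3L$. The following probe is given rate $h\mu_0\rho_j$.

COMB PROBE FOR LAYER $j$

1. DRAW $I\in\mathcal I_j$ AND $t\in\mathbf Z_n$ UNIFORMLY, AND $K\sim\mu/\mu_0$.
2. READ THE AT MOST $|K|+3$ VALUES THAT DETERMINE $\beta^I_t$ AND $\beta^I_{t+k}$, $k\in K$.
3. IF $K$ DOES NOT FIRE AT $t$, RETURN $0$.
4. OTHERWISE READ ALL OF $\beta^I$ AND RETURN $\operatorname{clip}_1\{A^*(\beta^I)/(\rho_j\tau(\beta^I))\}$.

Given $w$ and $I$, the comb fires with probability $\tau(\beta^I)/(n\mu_0)$. For these probes, therefore,

$$\widehat\Lambda=\sum_\alpha\operatorname{clip}_{c_\alpha}(F_\alpha)+\sum_{j<m}\sum_{I\in\mathcal I_j}\delta_{j+1}\operatorname{clip}_{\rho_j\tau(\beta^I)}\big(A^*(\beta^I)\big). \tag{7}$$

The total rate satisfies $\lambda\le ChL^2/\ell=o(1)$, uniformly in $x$.

COMB ALGORITHM

1. SET $s=0$ AND $x=x_0$.
2. RUN REJECTION SAMPLING WITH THE PLAIN PROBE AND THE $m$ COMB PROBES FOR $x$.
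3. FOR EACH OUTPUT POINT $(t,w_t)$ WITH $t>0$, ADD $(s+t,\ x+tb(x)+w_t)$ TO THE SKELETON.
4. REPLACE $x$ BY $x+hb(x)+w_h$ AND $s$ BY $s+h$. IF $s<T$ GO TO 2.
5. OUTPUT THE SKELETON.

**4. Efficiency of the Comb Algorithm.** Let $\mathsf S$ be the output. We bound first its error and then its size.

PROPOSITION 3. $\|\mathrm E\,\mathbb B_{\mathsf S}-\mathbb Q\|_{\rm TV}\le\varepsilon$.

The proof is in the Appendix.

PROPOSITION 4. *With $\kappa$ as in* (2),

$$\mathrm E|\mathsf S|\le\{(1+5\eta)\kappa+o(1)\}\frac{L^2}{\log L}.$$

*The expected number of values read, rejected trials included, is at most $\{2(1+5\eta)\kappa+o(1)\}L^2/\log L$.*

PROOF. Under $\mathbb W$, each $\nabla_k\beta^I_t$ is centered Gaussian with covariance at most $k$ times the identity. Hence

$$\mathbb W[\beta^I\text{ is not calm}]\le2dn^2e^{-\ell^2/(2d)}\le n^{-2}. \tag{8}$$

On a calm polygon a comb probe returns $0$ after at most $|K|+3$ readings, and it never reads more than $n+1$ values. By (5), its rate times either $\mathrm E[(1+\xi)\nu]$ or $\mathrm E\nu$ is at most

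$$h\rho_j\Big(\frac{\log n}{3\log L}+C\Big)=(1+o(1))\,h\rho_j\frac{\log n}{3\log L}.$$

The numbers $\log(1/\delta_j)$ are positive and have spacing $\log n$. Comparison with an integral gives

$$\sum_{j<m}R_j\log n\le\int_0^{(2+3\eta)L}2\min\{(1+\eta)L,(2+3\eta)L-y\}\,dy+CL\ell\le3(1+3\eta)L^2,$$

since the integral equals $(3+8\eta+5\eta^2)L^2$. The plain probe contributes $o(1)$. By Proposition 1, a step from any $x$ adds on average at most

$$2+(1+5\eta)\,h\,\frac{\|\Omega(x)\|}{4\pi}\,\frac{L^2}{\log L}$$

points. There are $o(L^2/\log L)$ steps. By Proposition 3, the position at time $ih$ has law within $\varepsilon$ of that of $X_{ih}$. As $\Omega$ is bounded and continuous, summing over the steps proves the first claim. The second follows in the same way from the last part of Proposition 1. □

**5. A lower bound for all skeletons.** Suppose that $\kappa>0$, so that $d\ge2$. The curl makes large loops of one orientation slightly rarer than they are for Brownian motion. A Brownian bridge has no such preference, so the deficit must be produced by the skeleton. We measure the deficit at each time scale, and then bound how much of it one skeleton point can produce.

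Choose measurably, for each $x$, orthonormal vectors $e_1(x),e_2(x)$ with $e_1(x)\cdot\Omega(x)e_2(x)=\|\Omega(x)\|$. Fix an integer $q$ and put $T_i=iT/q$. On $[T_i,T_{i+1})$, the symbols $e_1,e_2$ denote these vectors evaluated at the position of the path at time $T_i$. Put

$$\Gamma_t=e_1\cdot\Omega(X_t)e_2,\qquad \kappa_q=\frac1{4\pi}\int_0^T\mathrm E\Gamma_t\,dt.$$

Since $\Omega$ is Lipschitz, $\kappa_q\to\kappa$ as $q\to\infty$.

For a scale $\delta$ and an offset $\theta\in[0,1)$, let $\mathcal T(\delta,\theta)$ consist of the intervals $[(j+\theta)\delta,(j+1+\theta)\delta]$, $j\in\mathbf Z$, that lie in some $[T_i,T_{i+1}]$. We call them *tiles*. For a tile $J=[s,s+\delta]$, let $g_J$ be the continuous function that vanishes outside $J$ and satisfies

$$g_J'(t)=\delta^{-1/2}\Big\{e_1\cos\frac{2\pi(t-s)}\delta+e_2\sin\frac{2\pi(t-s)}\delta\Big\},\qquad t\in J.$$

It traces a circle, and $\int|g_J'|^2=1$. A skeleton $\mathsf s$ whose times $t_i$ include $T_1,\dots,T_q$ determines every $g_J$. The *visibility* of $J$ to such a skeleton is

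$$v_J(\mathsf s)=\sum_{i=1}^{|\mathsf s|}\frac{|g_J(t_i)-g_J(t_{i-1})|^2}{t_i-t_{i-1}}.$$

Finally, put

$$D(\mathsf s;\delta,\theta)=\sum_{J\in\mathcal T(\delta,\theta)}\min\{1,4Lv_J(\mathsf s)\},\qquad p_\delta=\varepsilon^{-\eta}\max\{\varepsilon,\varepsilon^2/\delta\}.$$

PROPOSITION 5. *Let $\mathsf S$ be a random skeleton containing the times $T_1,\dots,T_q$, with $\|\mathrm E\,\mathbb B_{\mathsf S}-\mathbb Q\|_{\rm TV}\le\varepsilon$. Then, for fixed $q$,*

$$\mathrm E\,D(\mathsf S;\delta,\theta)\ge2\kappa_q\log(1/p_\delta)-o(L),$$

*uniformly in $\mathsf S$, $\theta$ and $\delta\in[\varepsilon^{2-2\eta},\varepsilon^\eta]$.*

The proof is in the Appendix.

PROPOSITION 6. *For every skeleton $\mathsf s$ containing the times $T_1,\dots,T_q$,*

$$\int_0^\infty\!\!\int_0^1D(\mathsf s;\delta,\theta)\,d\theta\,\frac{d\delta}\delta\le\{3\log(4L)+4\}\,|\mathsf s|.$$

PROOF. The function $\min\{1,\cdot\}$ is subadditive, so we may treat the gaps of $\mathsf s$ separately. A gap of length $a$ contributes to $v_J$ only if one of its ends is interior to $J$. The contribution is at most $\min\{a/\delta,\delta/a\}$, because $|g_J'|=\delta^{-1/2}$ on $J$. Averaged over $\theta$, the number of such tiles is at most $1+\min\{1,a/\delta\}$. The gap therefore contributes at most

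$$\int_0^a2\min\Big\{1,\frac{4L\delta}a\Big\}\frac{d\delta}\delta+\int_a^\infty\Big(1+\frac a\delta\Big)\min\Big\{1,\frac{4La}\delta\Big\}\frac{d\delta}\delta\le3\log(4L)+4.\qquad\square$$

THEOREM 2. *Let $X$ solve* (1) *under Condition* 1*, with $b,d,T,x_0$ fixed. Then*

$$\lim_{\varepsilon\downarrow0}\frac{\log\log(1/\varepsilon)}{\log^2(1/\varepsilon)}\,N(\varepsilon)=\frac1{4\pi}\,\mathrm E\int_0^T\|\Omega(X_t)\|\,dt.$$

*The limit is positive if and only if $b$ is not a gradient.*

PROOF. Propositions 3 and 4 bound the upper limit by $(1+5\eta)\kappa$, and $\eta$ is arbitrary.

For the lower limit we may assume that $\kappa>0$, and take $q$ so large that $\kappa_q>0$. Let $\mathsf S$ be any random skeleton with error at most $\varepsilon$. Add the times $T_i$ to it by sampling its bridges. This leaves the path law unchanged and adds at most $q$ points. Integrate Proposition 5 over $\theta$ and over $\delta=\varepsilon^y$, and apply Proposition 6:

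$$\{3\log(4L)+4\}(\mathrm E|\mathsf S|+q)\ge2\kappa_qL^2\int_\eta^{2-2\eta}(\min\{1,2-y\}-\eta)\,dy-o(L^2).$$

The integral is at least $\frac32(1-2\eta)$, so the lower limit is at least $(1-2\eta)\kappa_q$. Let $\eta\to0$ and $q\to\infty$.

Finally, $\mathbb Q$ is equivalent to Wiener measure and $\Omega$ is continuous. Hence $\kappa=0$ exactly when $\Omega\equiv0$. □

**6. Applying the results.** For a nongradient drift, (2) can be inverted. The smallest error achievable with at most $N$ points on average is

$$\exp\Big\{-(1+o(1))\sqrt{\frac{N\log N}{2\kappa}}\Big\},\qquad N\to\infty.$$

Consider the rotating Ornstein–Uhlenbeck process in the plane, with

$$b(x_1,x_2)=-\gamma(x_1,x_2)+\omega(-x_2,x_1).$$

Here $\|\Omega\|=2|\omega|$, so $\kappa=|\omega|T/(2\pi)$. The constant in (2) is the number of revolutions that the noiseless flow makes by time $T$, whatever the damping $\gamma$.

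The example in [3] has drift $\sin x$. Its planar version $b=(\sin x_1,\sin x_2)$ has $N(\varepsilon)$ bounded, by applying the Exact Algorithm to each coordinate. If instead the sine of the first coordinate drives the second, so that $b=(0,\sin x_1)$, then for $x_0=0$ we have

$$\kappa=\frac1{4\pi}\int_0^T\mathrm E|\cos B^1_t|\,dt>0,$$

and $N(\varepsilon)$ grows as in (2).

The error bound holds on path space, so it applies jointly to all functionals of the completed path. For instance, the maximum of a linear functional of $X$, or the hitting time of a half-space, can be drawn from the output by the bridge formulas of [3], Section 6. The law obtained is within $\varepsilon$ of the true one.

**7. Conclusions.** The factorization behind the Exact Algorithm survives for nongradient drifts in approximate form, and its asymptotic price depends on the drift only through $\kappa$. The factor $1/(4\pi)$ is isoperimetric. Circles give the lower bound, and the upper bound uses the fact that no closed curve of the same length encloses more area.

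The result is asymptotic. Our proof for the Comb Algorithm requires extremely small $\varepsilon$, and we make no claim about its performance at practical tolerances. The lower bound concerns skeletons completed by ordinary Brownian bridges. It does not cover conditioned bridges such as those of [1, 2], and it is not a bound on the cost of sampling $X_T$ alone. We have not treated state-dependent diffusion matrices.

## APPENDIX

PROOF OF PROPOSITION 1. Consider one trial, and condition on the Poisson counts and the seeds. Each time that is read is determined by the values read before it. Reading a Brownian bridge at a fixed time splits it into two conditionally independent bridges. By induction, given everything read, $w$ consists of independent bridges between the points read. Acceptance depends only on this information and an independent coin, so the same holds on acceptance. The filled-in output therefore has the law of $w$ given acceptance.

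Given $w$, the runs form a Poisson process. Its generating functional and Mecke's formula give

$$\mathrm P[\text{accept}\mid w]=\exp\Big\{\sum_i2\lambda_i\Big(\frac{1+\mathrm E[\xi_i\mid w]}2-1\Big)\Big\}=e^{\widehat\Lambda(w)-\lambda},$$

$$\mathrm E\Big[\sum_{\rm runs}\nu\ \Big|\ w,\text{accept}\Big]=\sum_i\lambda_i\,\mathrm E[(1+\xi_i)\nu_i\mid w].$$

The first identity gives the law of the accepted path. Since $|\widehat\Lambda|\le\lambda$, that law has density at most $e^{2\lambda}$ with respect to $\mathbb W$, and the second identity gives the bound on $\mathrm E|\mathsf S|$. The expected number of trials is at most $e^{2\lambda}$, so Wald's identity gives the last claim. □

PROOF OF THEOREM 1. By homogeneity take $\|\Omega\|=1$. If $\tau=\tau(\beta)=0$ then $A^*(\beta)=0$, so assume that $\tau>0$. The sets $V_k$ always refer to $\beta$. The definition of $\mu$ gives

$$\tau\le2n,\qquad \mathrm E|V_{K_U}|\le\tfrac32\tau,\qquad |V_1|,|V_{k^*}|\le\tau,\qquad \sum_{k\in\mathcal D}|V_k|\le\ell^2\tau. \tag{9}$$

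We use two facts about closed polygons $g,\tilde g$:

$$|A(g)|\le\frac{\operatorname{length}(g)^2}{4\pi}, \tag{10}$$

$$|A(g)-A(\tilde g)|\le\sqrt R\,\|g-\tilde g\|_2\qquad\text{if }\mathcal E(g),\mathcal E(\tilde g)\le R. \tag{11}$$

Here $\|g\|_2^2=\sum_t|g_t|^2$. For (10), parametrize the polygon by arc length as $y(s)$, $0\le s\le a$, and translate it to have mean zero. Then $|A|=\frac12|\int\Omega y\cdot y'\,ds|\le\frac12\|y\|_{L^2}\|y'\|_{L^2}$, and Wirtinger's inequality gives $\|y\|_{L^2}\le\frac a{2\pi}\|y'\|_{L^2}$. For (11), put $e=g-\tilde g$. Summation by parts gives

$$A(g)-A(\tilde g)=\sum_t[e_t,\nabla_1g_t+\nabla_1\tilde g_{t-1}],$$

and the Cauchy–Schwarz inequality applies.

*Step* 1: *localization.* We use a dyadic decomposition in the manner of Calderón and Zygmund [7]. Cut the cycle at a point $o$ and halve it repeatedly to obtain the dyadic arcs. Call an arc $[t,t+k]$ *fast* if $t\in V_k$. The whole cycle is not fast. The total length of the fast dyadic arcs, averaged over $o$, is $\sum_{k\in\mathcal D}|V_k|$. Fix $o$ so that this length is at most $\ell^2\tau$.

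Let $\mathcal J$ be the family of maximal arcs among the parents of fast dyadic arcs. By maximality, no member of $\mathcal J$ is fast. The set $H$ of interior points of its members satisfies

$$|H|\le2\ell^2\tau,\qquad o\notin H.$$

Let $\Pi$ replace a polygon by its linear interpolation across each arc of $\mathcal J$, and put $g=f-\Pi f$. Then $g$ vanishes off $H$. Also $\mathcal E(g)\le R$, because $\Pi$ acts on increments as an orthogonal projection.

Over a dyadic arc of length $k$, the increment of $\Pi\beta$ is at most $\ell\sqrt k$ in norm. Indeed, if the arc lies in some $J\in\mathcal J$, the increment is at most $(k/|J|)\ell\sqrt{|J|}$. Otherwise the arc is not fast and its ends are outside $H$, where $\Pi\beta=\beta$. The same bound holds for $\beta^0$ and $\Pi\beta^0$, since $\beta^0$ is calm.

Now $\beta-g=\beta^0+\Pi\beta-\Pi\beta^0$, and every arc is a union of dyadic arcs with at most two of each length. Since $6/(1-2^{-1/2})<21$, we obtain, for $1\le k\le n$,

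$$|\nabla_k(\beta-g)_t|\le21\ell\sqrt k\quad\text{for all }t,\qquad |\nabla_kg_t|\le22\ell\sqrt k\quad\text{for }t\notin V_k. \tag{12}$$

*Step* 2: *the rough area is close to $A(g)$.* By (9), at most $2\ell^2\tau$ pairs $(k,t)$ occur in $A^*(\beta)$. For each of them, (12) and $|\nabla_kg_t|\le\sqrt{Rk}$ give

$$|a_{k,t}(\beta)-a_{k,t}(g)|\le C\ell\sqrt L.$$

For every other pair, $|a_{k,t}(g)|\le C\ell^2$ by (12). This term vanishes unless one of $t-k,t,t+k$ lies in $H$, which leaves at most $3\ell|H|$ pairs. By (4),

$$|A^*(\beta)-A(g)|\le C(\ell^3\sqrt L+\ell^5)\tau=o(R\tau).$$

Put $\sigma=4\pi|A(g)|/R$. It remains to prove that $\sigma\le(1+o(1))\tau$, uniformly in $\beta$.

*Step* 3: *short lags.* We claim that

$$\sigma\le|V_k|+C\tau/\ell\qquad\text{if }\ \tau\ell^{10}/L\le k\le1+\tau/\ell. \tag{13}$$

Let $\tilde g_t=k^{-1}\sum_{i=0}^{k-1}g_{t+i}$. Then $\mathcal E(\tilde g)\le R$ and $\|g-\tilde g\|_2\le(k-1)\sqrt R$. By (11), $|A(g)-A(\tilde g)|\le R\tau/\ell$.

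The increments $\nabla_1\tilde g=k^{-1}\nabla_kg$ vanish off $H'=H\cup(H-k)$, and $|H'|\le4\ell^2\tau$. Use Cauchy–Schwarz on $V_k\cap H'$ and (12) on the rest of $H'$:

$$\operatorname{length}(\tilde g)\le\sqrt{R\,|V_k\cap H'|}+22\ell|H'|/\sqrt k.$$

The first term is at most $C\ell\sqrt{L\tau}$ and the second at most $C\ell^{-2}\sqrt{L\tau}$. The squared length is thus at most $R|V_k|+CL\tau/\ell$, and (10) proves (13).

*Step* 4: *long lags.* We claim that

$$|V_k|\ge2(\sigma-1-C\tau/\ell)-2|H\cap(H-k)|\qquad\text{if }\ k\le\min\{n,\tau L/\ell^{10}\}. \tag{14}$$

Put $r=22\ell^{-4}\sqrt{L\tau}$ and $H_1=\{t:|g_t|>r\}\subset H$. Let $\tilde g_t=(1-r/|g_t|)g_t$ on $H_1$, and $\tilde g_t=0$ elsewhere. This radial shrinkage is 1-Lipschitz, so $\mathcal E(\tilde g)\le R$. Moreover,

$$\|g-\tilde g\|_2\le r\sqrt{|H|}\le C\ell^{-3}\tau\sqrt L.$$

The polygon $\tilde g$ splits into closed polygons through the origin, each with at most $|H_1|+1$ edges. Their areas add, and so do their energies. By (10) and Cauchy–Schwarz, $|A(\tilde g)|\le R(|H_1|+1)/(4\pi)$. Together with (11) this gives

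$$|H_1|\ge\sigma-1-C\tau/\ell.$$

If one of $t,t+k$ lies in $H_1$ and the other lies outside $H$, then $|\nabla_kg_t|>r\ge22\ell\sqrt k$, so $t\in V_k$ by (12). The two cases are disjoint, and each occurs for at least $|H_1|-|H\cap(H-k)|$ values of $t$. This proves (14).

*Step* 5: *averaging over the comb.* If $\tau\le L/\ell^{10}$, then (13) applies with $k=1$. If $\tau\ge n\ell^{20}/L$, it applies with $k=k^*$, since $\tau\le2n$. In both cases (9) gives $\sigma\le(1+C/\ell)\tau$.

Suppose now that $L/\ell^{10}<\tau<n\ell^{20}/L$. Let $Z$ be the unique number of the form $L^{2(i+U)}$, $i\in\mathbf Z$, in $[\tau/L,\tau L)$. Its logarithm is uniformly distributed. Put $k=\lceil Z\rceil$ and consider the disjoint events

$$G_1=\{\tau\ell^{10}/L\le Z\le\tau/\ell^{10}\},\qquad G_2=\{\tau\ell^{10}\le Z\le\tau L/\ell^{20}\}.$$

Each has probability $\frac12-o(1)$. On either of them $1<Z<n$, so $k\in K_U$. On $G_1$ we may use (13), and on $G_2$ we may use (14).

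The probability that $G_2$ occurs and $k$ equals a given integer is at most $1/(\tau\ell^{10})$. Since $\sum_{i=1}^n|H\cap(H-i)|=|H|^2$, it follows that

$$\mathrm E\big[|H\cap(H-k)|;G_2\big]\le4\tau/\ell^6.$$

By (9),

$$\tfrac32\tau\ge\mathrm P[G_1](\sigma-C\tau/\ell)+2\,\mathrm P[G_2](\sigma-1-C\tau/\ell)-8\tau/\ell^6.$$

As $\tau>L/\ell^{10}\to\infty$, this yields $\sigma\le(1+o(1))\tau$. □

PROOF OF PROPOSITION 2. Put $\Delta=\delta_m$, $M=b'(x)$ and $r(t,y)=u(t,y)-My$. For $|x|\le L$ and $t\le h$, Condition 1 gives

$$r(0,0)=0,\qquad |\partial_tr|\le CL,\qquad \|\partial_yr\|\le C\min\{1,hL+|y|\},\qquad |u|\le C(hL+|y|). \tag{15}$$

Itô's formula evaluates the stochastic integral of the symmetric part of $M$. Replacing the other integrals in $\Lambda$ by sums over the grid $s=0,\Delta,\dots,h-\Delta$ gives

$$\Lambda'=\tfrac12(w_h\cdot Mw_h-h\operatorname{tr}M)+\sum_s\Big\{[w_s,w_{s+\Delta}]+r(s,w_s)\cdot(w_{s+\Delta}-w_s)-\tfrac\Delta2|u(s,w_s)|^2\Big\}.$$

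By (15) and the Itô isometry, $\mathrm E_{\mathbb W}|\Lambda-\Lambda'|\le C(\sqrt\Delta+L\Delta)\le C\varepsilon^{1+\eta}$.

Let $G$ be the event that $|w_t-w_s|^2\le18dL|t-s|$ for all multiples $s,t$ of $\Delta$ in $[0,h]$. There are at most $\varepsilon^{-3}$ such times, and each pair fails with probability at most $2d\varepsilon^9$. So $\mathbb W[G^c]\le\varepsilon^2$.

We take the following functionals. The numbers $c_\alpha$ are chosen so that $|F_\alpha|\le c_\alpha$ on $G$, which gives (i).

(a) The term $\frac12(w_h\cdot Mw_h-h\operatorname{tr}M)$, with $c_\alpha=CLh$.

(b) The terms $-\frac\Delta2|u(s,w_s)|^2$, with $c_\alpha=C\Delta$.

(c) For each dyadic subinterval $[s,t]$ of $[0,h]$ with length $\delta\ge2\Delta$ and midpoint $v$, the term

$$\{r(v,w_v)-r(s,w_s)\}\cdot(w_t-w_v).$$

On $G$ the first factor is at most $CL\sqrt{h\delta}$ by (15), and the second is at most $C\sqrt{L\delta}$. We may take $c_\alpha=CL^{2/3}\delta$.

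(d) For each cell of layer $j$ and each $0\le t<n$, the term $n^{-1}\Omega y_t\cdot y_n$ in the notation of (6), with $c_\alpha=CL\delta_{j+1}$.

(e) For each cell $I$ of layer $j$, each $k\in\mathcal D$ and each $t\in\mathbf Z_n$, the term $\delta_{j+1}a_{k,t}(\beta^I)\mathbf 1\{t,t-k\notin V_k(\beta^I)\}$, with $c_\alpha=C\ell^2\delta_{j+1}$.

The sums of the $c_\alpha$ over the five groups are at most $Ch$ times $L$, $1$, $L^{5/3}$, $L^2/\ell$ and $L\ell^2$, respectively. Their total is at most $ChL^2/\ell$.

Each term in (c) is the change in the Riemann sum for $\int r\cdot dw$ when one interval is halved. Since $r(0,0)=0$, these terms add up to the sum involving $r$ in $\Lambda'$. Likewise, subdividing a cell $I$ of layer $j$ changes the Riemann sum for $\int[w,dw]$ by

$$\sum_{t<n}[y_t,y_{t+1}]=\delta_{j+1}A(\beta^I)+\frac1n\sum_{t<n}\Omega y_t\cdot y_n.$$

This identity follows by substituting (6) and using $\beta^I_0=\beta^I_n=0$. Summing over all cells and using (4), we find that

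$$\Lambda'=\sum_\alpha F_\alpha+\sum_{j<m}\sum_{I\in\mathcal I_j}\delta_{j+1}A^*(\beta^I),$$

which proves (ii). □

PROOF OF PROPOSITION 3. Fix a starting point with $|x|\le L$, and work under $\mathbb W$. For $I\in\mathcal I_j$, the clipping error in (7) is

$$e_I=\delta_{j+1}\big\{A^*(\beta^I)-\operatorname{clip}_{\rho_j\tau(\beta^I)}(A^*(\beta^I))\big\}.$$

The polygon $\beta^I$ is a standard Gaussian vector in the space of polygons with $\beta_0=0$, normed by $\mathcal E^{1/2}$. By the Gaussian isoperimetric inequality [6], such a vector lies within distance $r$ of a given closed set of probability at least $1/2$, except with probability at most $e^{-r^2/2}$. By (8) this applies to the set of calm polygons. Theorem 1 then gives

$$\mathbb W[e_I\ne0]\le p_j:=e^{-R_j/2}=\max\{\varepsilon^{1+\eta},\varepsilon^{2+3\eta}/\delta_j\}.$$

Each of the $n\ell$ terms in (4) is bounded by a constant times the product of the norms of two Gaussian vectors with bounded covariance. Therefore $(\mathrm E|e_I|^L)^{1/L}\le CL\ell\delta_j$. Since $p_j^{-2/L}\le e^3$, Hölder's inequality yields

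$$\mathrm E|e_I|\le CL\ell\delta_jp_j,\qquad \mathrm Ee_I^2\le C(L\ell\delta_j)^2p_j.$$

The $e_I$ within a layer are independent. They are also centered. To see this, put $\Omega$ in block-diagonal form by an orthogonal change of basis, and reflect one coordinate in each $2\times2$ block. This preserves the law of $\beta^I$ and all the sets $V_k$, and changes the sign of $A^*$.

There are at most $1/\delta_j$ cells in layer $j$, so

$$\mathrm E\Big|\sum_{I\in\mathcal I_j}e_I\Big|\le CL\ell\min\{p_j,\sqrt{\delta_jp_j}\}\le CL\ell\,\varepsilon^{1+\eta}.$$

Summing over layers and using Proposition 2 and (7), we obtain

$$\mathrm E_{\mathbb W}\min\{1,|\Lambda-\widehat\Lambda|\}\le CL^2\varepsilon^{1+\eta}. \tag{16}$$

Since $|\widehat\Lambda|\le\lambda\le1$,

$$|e^\Lambda-e^{\widehat\Lambda}|\le e\min\{1,|\Lambda-\widehat\Lambda|\}+e^\Lambda\mathbf 1\{\Lambda>1\}. \tag{17}$$

Under $\mathbb Q_x$ we have $\Lambda=\int u\cdot dB+\frac12\int|u|^2dt$. On $\{\sup_{t\le h}|B_t|\le1\}$, Gronwall's inequality and (15) give $\int|u|^2dt\le Ch$. The exponential martingale inequality therefore shows that $\mathbb Q_x[\Lambda>1]\le Ce^{-c/h}\le\varepsilon^2$.

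The total variation distance between $\mathbb Q_x$ and the normalization of $e^{\widehat\Lambda}\mathbb W$ is at most $\mathrm E_{\mathbb W}|e^\Lambda-e^{\widehat\Lambda}|$. By (16) and (17), this is at most $CL^2\varepsilon^{1+\eta}$.

Adding $x+tb(x)$ to a Brownian bridge gives a Brownian bridge, and each step uses only the endpoint of the previous one. By Proposition 1 and the Markov property, we can couple the filled-in output with $X$ step by step. By (3), the probability that they differ is at most

$$Ce^{-cL^2}+C(T/h)L^2\varepsilon^{1+\eta}\le\varepsilon.\qquad\square$$

PROOF OF PROPOSITION 5. Write $\mathcal T=\mathcal T(\delta,\theta)$ and $p=p_\delta$, so that $\varepsilon\le p\le\varepsilon^\eta$. Let $\Psi(y)=\mathrm P[|\mathcal N(0,1)|>y]$, and define $z$ by $\Psi(z)=p$. Then

$$z^2=(2+o(1))\log(1/p),\qquad z^2\le2L.$$

For a continuous path $w$ on $[0,T]$ put

$$Y_J=\int_Jg_J'\cdot dw,\qquad Z=\#\{J\in\mathcal T:|Y_J|>z\}.$$

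The integrals are defined pathwise, by parts. We test the two path laws with the bounded statistic

$$\chi=\operatorname{clip}_a(Z-\bar Z),\qquad\text{where }\ \bar Z=p|\mathcal T|,\quad a=L^4(1+\bar Z^{1/2}).$$

Its expectations under $\mathbb Q$ and $\mathrm E\,\mathbb B_{\mathsf S}$ differ by at most $2a\varepsilon$. Since $|\mathcal T|\le T/\delta$, the choice of $p$ gives

$$a\varepsilon\le pL^4(\varepsilon^\eta+\sqrt T\,\varepsilon^{\eta/2})=o(p). \tag{18}$$

We shall also use Bernstein's inequality. If $Z'$ is a sum of independent Bernoulli variables with $\mathrm EZ'\le\bar Z$, it gives

$$\mathrm P[|Z'-\mathrm EZ'|>a/2]\le2\exp\Big\{-\frac{a^2/4}{2\bar Z+a}\Big\}\le2e^{-cL^4}. \tag{19}$$

*Step* 1: *the statistic under a fixed skeleton.* Let $\Pi$ now denote linear interpolation at the times of $\mathsf s$. Under $\mathbb B_{\mathsf s}$ the path is a deterministic function plus $B-\Pi B$. So the $Y_J$ are jointly Gaussian, with

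$$\operatorname{Cov}(Y_J,Y_{J'})=\mathbf 1\{J=J'\}-\int(\Pi g_J)'\cdot(\Pi g_{J'})'\,dt.$$

In particular, $\operatorname{Var}Y_J=1-v_J$. For a Gaussian variable of given variance, the probability of $\{|Y|>z\}$ is least when the mean is zero. If $v_J\le1/2$, then $(1-v_J)^{-1/2}\le1+v_J$. Convexity of $\Psi$ on $(0,\infty)$ and the bound $-\Psi'(z)\le2z\Psi(z)$, valid for $z\ge1$, give $\Psi(z+zv_J)\ge p(1-2z^2v_J)$. Hence

$$\mathbb B_{\mathsf s}[|Y_J|>z]\ge p\,(1-\min\{1,4Lv_J\}). \tag{20}$$

For $v_J>1/2$ this holds trivially.

Two distinct tiles have nonzero covariance only if some gap of $\mathsf s$ has one end interior to each. Give two colors, alternately, to the tiles that contain a skeleton time in their interior, and color the remaining tiles arbitrarily. The $Y_J$ of each color are then independent.

Thin the events $\{|Y_J|>z\}$ with independent coins so that their probabilities equal the right side of (20). Let $Z'\le Z$ count the thinned events. Then $\mathrm EZ'=\bar Z-pD(\mathsf s;\delta,\theta)$, and (19) applies to each color. Since

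$$\chi\ge Z'-\bar Z-|\mathcal T|\,\mathbf 1\{Z'>\bar Z+a\},$$

we obtain, uniformly in $\mathsf s$,

$$\mathrm E_{\mathbb B_{\mathsf s}}\chi\ge-p\,D(\mathsf s;\delta,\theta)-o(p). \tag{21}$$

*Step* 2: *the mean count under $\mathbb Q$.* Let $J=[s,s+\delta]$ and $M=b'(X_s)$. Since $\int g_J'\,dt=0$, we have $Y_J=Y_J^0+Y_J^1$, where

$$Y_J^0=\int_Jg_J'\cdot dB+\int_Jg_J'\cdot M(B_t-B_s)\,dt=\int_J(g_J'-M^\top g_J)\cdot dB,$$

$$Y_J^1=\int_Jg_J'\cdot\{b(X_t)-b(X_s)-M(B_t-B_s)\}\,dt.$$

Direct integration around the circle gives

$$\int_Jg_J'\cdot M^\top g_J\,dt=\frac\delta{4\pi}\,e_1\cdot(M-M^\top)e_2=\frac{\delta\Gamma_s}{4\pi}.$$

Given the past at time $s$, the variable $Y_J^0$ is therefore centered Gaussian with variance $1-\delta\Gamma_s/(2\pi)+O(\delta^2)$.

Outside an event of probability $Ce^{-cL^2}$ we have $\sup_t|X_t|\le L$ and $\sup_{t\in J}|B_t-B_s|\le L\sqrt\delta$. Taylor's formula then bounds the braces in $Y_J^1$ by $CL^2\delta$, so $|Y_J^1|\le CL^2\delta^{3/2}$. Consequently,

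$$\mathbb Q[|Y_J|>z]\le\mathrm E\,\Psi\Big(z+\frac{z\delta\Gamma_s}{4\pi}-CL^2\delta^{3/2}\Big)+Ce^{-cL^2}.$$

When $z\to\infty$ and $zy\to0$, we have $\Psi(z+y)=p\{1-(1+o(1))zy\}$. As $\Gamma$ is bounded and $\varepsilon^2\le\delta\le\varepsilon^\eta$, it follows that

$$\mathbb Q[|Y_J|>z]\le p\Big\{1-\frac{z^2\delta\,\mathrm E\Gamma_s}{4\pi}+o(L\delta)\Big\}.$$

The function $\mathrm E\Gamma_t$ is uniformly continuous on each $[T_i,T_{i+1})$, and the tiles cover $[0,T]$ except for length at most $2q\delta$. Summation gives

$$\mathrm E_{\mathbb Q}Z-\bar Z\le-p\{z^2\kappa_q-o(L)\}. \tag{22}$$

*Step* 3: *the clipping under $\mathbb Q$.* Let $\mathbb W_T$ be Wiener measure on $[0,T]$ started at $x_0$. Each $g_J$ is determined by the path up to the left end of $J$. So under $\mathbb W_T$ the $Y_J$ are independent standard Gaussian variables, and $Z$ is binomial with mean $\bar Z$.

Under $\mathbb Q$,

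$$\log\frac{d\mathbb Q}{d\mathbb W_T}=\int_0^Tb(X_t)\cdot dB_t+\frac12\int_0^T|b(X_t)|^2dt.$$

By (3) and the exponential martingale inequality, this exceeds $L^3$ with probability at most $Ce^{-cL^2}$. With (19) we get

$$\mathbb Q[Z<\bar Z-a]\le2e^{L^3-cL^4}+Ce^{-cL^2}.$$

Since $\chi\le Z-\bar Z+|\mathcal T|\,\mathbf 1\{Z<\bar Z-a\}$, inequality (22) yields

$$\mathrm E_{\mathbb Q}\chi\le-p\{z^2\kappa_q-o(L)\}.$$

Average (21) over $\mathsf S$, compare with this bound by means of (18), and divide by $p$. The result is $\mathrm E\,D(\mathsf S;\delta,\theta)\ge z^2\kappa_q-o(L)$, which is the claim. □
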